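# A One-Separation Proof of the Lemaire–Volle Duality Formula for Problems with a Strict Inequality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemaire and Volle expressed the value of the problem

$$\text{minimize } f(x)+g(x)\quad\text{for}\quad h(x)+k(x)<0$$

by means of Legendre–Fenchel conjugates. Here $f,h$ are lower envelopes of convex functions, each finite and continuous or identically $-\infty$, and $g,k$ are extended-real-valued convex functions, one of which is continuous at a common point of their domains. We prove their formula, with dual attainment, by separating one convex set from the origin. No minimax theorem, multiplier rule or formula for the conjugate of a sum is used. Their Lagrangian formula follows as a corollary. Their formula for continuous $g^*$ is proved under an added closedness condition in one degenerate case, and an example shows that this condition cannot be dropped.

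**Key words:** Strict inequality constraint, Conjugate duality, Separation, Improper convex functions

## 1. Introduction

A duality scheme covering convex, d.c. and Lipschitzian programs was given by Lemaire and Volle in [8]. Its data are convex functions $g$, $k$, $f_i$ $(i\in I)$, $h_j$ $(j\in J)$ from a locally convex space $X$ to $\bar{\mathbb R}=[-\infty,+\infty]$, and it concerns the problem

$$(\mathcal P):\quad \text{minimize } f(x)+g(x)\quad\text{for}\quad h(x)+k(x)<0,$$

where $f=\inf_i f_i$ and $h=\inf_j h_j$. Under continuity assumptions, the main theorem [8, Theorem 4.3] gives the value $v(\mathcal P)$ in terms of conjugates alone. The formula involves a set of indices $J(g,k)$, itself defined through conjugates.

After splitting $(\mathcal P)$ into convex subproblems, the proof in [8] has three stages. A Lagrange multiplier is obtained from [7, Lemma 3.1], which rests on Moreau's inf-sup theorem. The conjugate of the Lagrangian is then decomposed by the sum formula, as extended to improper functions in [10]. Finally, a second use of that formula identifies membership in $J(g,k)$ with Slater's condition. The first two stages can be merged by a Fenchel–Lagrange perturbation (see [1, 14], and [2, 9] for related d.c. results), or treated by Simons' Hahn–Banach–Lagrange theorem [13]. These methods still need a qualification condition, which must first be extracted from the definition of $J(g,k)$.

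The purpose of this note is to replace all three stages by one separation. The point is that *$j\in J(g,k)$ says precisely that the separating form cannot give weight zero to the objective*. So no Slater point has to be found, and the coefficients of the separating form are already the optimal dual variables. Since we work with epigraphs, improper functions and the multiplier $\lambda=0$ need no separate treatment.

The ingredients are classical. The splitting into subproblems is that of [8]. Allowing a zero multiplier for the objective and then excluding it goes back to John [6] and, for convex inequalities, to [5]. Giving each convex set its own copy of the variable is the usual way to prove the Dubovitskii–Milyutin theorem [4]. Reading conjugates as support functions of epigraphs is standard [11, Section 13]; see [3] for a recent use. What is added here is the above reading of $J(g,k)$ and the resulting proof, which we have not found in the literature.

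The proof is complete at the end of Section 4. Section 5 deals with the two other strong duality formulas of [8].

## 2. Notations and the separation theorem

Let $X$ and $Y$ be real locally convex spaces in separating duality, each being the topological dual of the other. For $\varphi:X\to\bar{\mathbb R}$ we write $\operatorname{dom}\varphi=\{\varphi<+\infty\}$ and $\varphi^*(y)=\sup_x(\langle x,y\rangle-\varphi(x))$. The indicator function of a set $D$ is $\delta_D$, and $\square$ denotes infimal convolution. The conventions are those of [8]:

$$(+\infty)+(-\infty)=+\infty,\qquad 0\varphi=\delta_{\operatorname{dom}\varphi},\qquad \inf\emptyset=+\infty .$$

A function $\varphi$ is convex exactly when its strict epigraph

$$E(\varphi)=\{(x,r)\in X\times\mathbb R:\varphi(x)<r\}$$

is convex. For $a,b\in\bar{\mathbb R}$ and $r\in\mathbb R$, the conventions give

$$a+b<r\iff r_1+r_2<r\ \text{ for some real numbers } r_1>a,\ r_2>b. \tag{1}$$

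They also give $(\lambda\varphi)(x)=\inf\{\lambda r:(x,r)\in E(\varphi)\}$ for every $\lambda\geqslant0$. Hence

$$(\lambda\varphi)^*(y)=\sup_{(x,r)\in E(\varphi)}(\langle x,y\rangle-\lambda r)\qquad(\lambda\geqslant0), \tag{2}$$

whether or not $\varphi$ is proper.

The only theorem used in Sections 3 and 4 is the following.

**SEPARATION THEOREM.** *Let $C$ be a convex subset of a real topological vector space, with $0\notin C$, and let $c$ be an interior point of $C$. Then there is a continuous linear form $L$ with $L\geqslant0$ on $C$ and $L(c)>0$.*

This is [12, Theorem 3.4(a)] applied to $\operatorname{int}C$ and $\{0\}$, since $C$ lies in the closure of its interior.

## 3. Elementary inequalities

Neither convexity nor continuity is needed in this section. Put

$$v_{i,j}=\inf\{f_i(x)+g(x):h_j(x)+k(x)<0\}.$$

By (1), $f(x)+g(x)<r$ holds if and only if $f_i(x)+g(x)<r$ for some $i$, and likewise for $h+k$. Therefore

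$$v(\mathcal P)=\inf_{(i,j)\in I\times J}v_{i,j}. \tag{3}$$

Given $(i,j)$, write $(\varphi_1,\varphi_2,\varphi_3,\varphi_4)=(f_i,g,h_j,k)$. Let

$$Y_0=\{y\in Y^4:y_1+y_2+y_3+y_4=0\},$$

and for $\mu,\lambda\geqslant0$ and $y\in Y_0$ set

$$S_{i,j}(\mu,\lambda,y)=(\mu f_i)^*(y_1)+(\mu g)^*(y_2)+(\lambda h_j)^*(y_3)+(\lambda k)^*(y_4).$$

When the four domains are nonempty, adding four instances of (2) yields

$$S_{i,j}(\mu,\lambda,y)=\sup_{(x_\ell,r_\ell)\in E(\varphi_\ell)}\Big(\sum_{\ell=1}^4\langle x_\ell,y_\ell\rangle-\mu(r_1+r_2)-\lambda(r_3+r_4)\Big). \tag{4}$$

**LEMMA 3.1.**

(a) *$-S_{i,j}(1,\lambda,y)\leqslant v_{i,j}$ for all $\lambda\geqslant0$ and $y\in Y_0$.*

(b) *If $v_{i,j}<+\infty$, then $\inf_{y\in Y_0}S_{i,j}(0,1,y)>0$.*

*Proof.* We may assume $v_{i,j}<+\infty$. Let $r>v_{i,j}$ be real. By (1) there are $x\in X$ and reals $r_\ell>\varphi_\ell(x)$ with $r_1+r_2<r$ and $r_3+r_4<0$. Taking every $x_\ell$ equal to $x$ in (4), we get

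$$-S_{i,j}(\mu,\lambda,y)\leqslant\mu(r_1+r_2)+\lambda(r_3+r_4)\qquad\text{for all } y\in Y_0 .$$

For $\mu=1$ the right side is less than $r$, which gives (a). For $(\mu,\lambda)=(0,1)$ it is a negative number independent of $y$, which gives (b). □

## 4. The strong duality formula

From here on, $g$, $k$ and all the $f_i$, $h_j$ are convex. We can now prove [8, Theorem 4.3].

**THEOREM 4.1.** *Let each $f_i$ and each $h_j$ be finite and continuous, or identically $-\infty$. Suppose that $g$ or $k$ is continuous at some point $\bar x\in\operatorname{dom}g\cap\operatorname{dom}k$. Then*

$$v(\mathcal P)=\inf_{(i,j)\in I\times J(g,k)}\ \max_{\lambda\geqslant0}\ \max_{y\in Y_0}\ -\big(f_i^*(y_1)+g^*(y_2)+(\lambda h_j)^*(y_3)+(\lambda k)^*(y_4)\big),$$

*where $J(g,k)=\{j\in J:(h_j^*\,\square\,k^*\,\square\,\delta^*_{\operatorname{dom}g})(0)>0\}$.*

*Proof.* Since $\operatorname{dom}f_i=X$, we have $(0f_i)^*=\delta_{\{0\}}$. Thus, for any $i$, the definition of $J(g,k)$ reads

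$$j\in J(g,k)\iff\inf_{y\in Y_0}S_{i,j}(0,1,y)>0. \tag{5}$$

By Lemma 3.1(b), the indices $j\notin J(g,k)$ can be dropped from (3). Fix $i\in I$ and $j\in J(g,k)$, and write $v=v_{i,j}$, $S=S_{i,j}$. By Lemma 3.1(a), it remains to find $\lambda\geqslant0$ and $y\in Y_0$ with $-S(1,\lambda,y)\geqslant v$. Any choice will do if $v=-\infty$, so let $v>-\infty$.

Choose $m\in\{2,4\}$ such that the three functions $\varphi_\ell$, $\ell\ne m$, are continuous at $\bar x$. Consider the subset of $X^3\times\mathbb R^2$

$$C=\Big\{\big((x_\ell-x_m)_{\ell\ne m},\ r_1+r_2-\alpha,\ r_3+r_4\big):\ (x_\ell,r_\ell)\in E(\varphi_\ell)\ (1\leqslant \ell\leqslant4),\ \ \alpha\in\mathbb R,\ \alpha<v\Big\}.$$

It is convex, being a linear image of a product of convex sets. It does not contain $0$: otherwise the $x_\ell$ would all be one point $x$, with $h_j(x)+k(x)<0$ and $f_i(x)+g(x)<\alpha<v$.

The four functions are $<+\infty$ at $\bar x$. Hence there are a real $\rho$ and a neighbourhood $U$ of $0$ such that $\varphi_m(\bar x)<\rho$, and $\varphi_\ell<\rho$ on $\bar x+U$ for $\ell\ne m$. Fixing $\alpha$ and taking $x_m=\bar x$, $x_\ell\in\bar x+U$ and all $r_\ell\geqslant\rho$, we see that

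$$C\supset U^3\times[T,+\infty)^2\quad\text{for some } T>0. \tag{6}$$

The separation theorem, with $c=(0,0,0,T+1,T+1)$, provides a form

$$L(u,a,b)=\mu a+\lambda b-\sum_{\ell\ne m}\langle u_\ell,y_\ell\rangle\qquad(y_\ell\in Y)$$

which is nonnegative on $C$ and positive at $c$. By (6), $\mu,\lambda\geqslant0$, and $L(c)>0$ means that $\mu+\lambda>0$. After rescaling $L$, either $\mu=1$ or $(\mu,\lambda)=(0,1)$.

Set $y_m=-\sum_{\ell\ne m}y_\ell$. Then $y\in Y_0$ and $\sum_{\ell\neq m}\langle x_\ell-x_m,y_\ell\rangle=\sum_{\ell=1}^4\langle x_\ell,y_\ell\rangle$. By (4), the inequality $L\geqslant0$ on $C$ therefore says that

$$-S(\mu,\lambda,y)\geqslant\mu\alpha\qquad\text{for every real }\alpha<v .$$

The case $(\mu,\lambda)=(0,1)$ contradicts (5). So $\mu=1$ and $-S(1,\lambda,y)\geqslant v$. □

**REMARK.** Under these assumptions no conjugate above takes the value $-\infty$. The proof thus shows that $v_{i,j}<+\infty$ exactly when $j\in J(g,k)$. This equivalence, which is a step of the proof in [8], is here a consequence.

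## 5. Applications

The two other strong duality formulas of [8] use the index set

$$A=\Big\{(i,j):\inf_{x\in\operatorname{dom}f_i\cap\operatorname{dom}g}(h_j(x)+k(x))<0\Big\}=\{(i,j):v_{i,j}<+\infty\}.$$

By (3), $v(\mathcal P)=\inf_{(i,j)\in A}v_{i,j}$, so it suffices to compute $v_{i,j}$ for $(i,j)\in A$.

### 5.1. THE LAGRANGIAN FORMULA

The next statement is [8, Theorem 4.2]. It needs no continuity, and follows from Theorem 4.1 applied in the plane.

**COROLLARY 5.1.** *For arbitrary convex $f_i,g,h_j,k:X\to\bar{\mathbb R}$,*

$$v(\mathcal P)=\inf_{(i,j)\in A}\ \max_{\lambda\geqslant0}\ \inf_{x\in X}\big(f_i(x)+g(x)+\lambda h_j(x)+\lambda k(x)\big).$$

*Proof.* Fix $(i,j)\in A$ and consider the nonempty convex set

$$K=\{(r_1+r_2,\,r_3+r_4):\text{ there is } x \text{ with }\varphi_\ell(x)<r_\ell\text{ for all }\ell\}\subset\mathbb R^2 .$$

By (1), $v_{i,j}=\inf\{a:(a,b)\in K,\ b<0\}$. Apply Theorem 4.1 in $\mathbb R^2$, with one-element families, to the four functions $(a,b)\mapsto a$, $\delta_K$, $(a,b)\mapsto b$ and $0$. The index set is nonempty because $v_{i,j}<+\infty$. The sum of conjugates is $+\infty$ unless $y_1=(1,0)$, $y_3=(0,\lambda)$ and $y_4=0$. Hence

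$$v_{i,j}=\max_{\lambda\geqslant0}-\delta_K^*(-1,-\lambda)=\max_{\lambda\geqslant0}\inf_{(a,b)\in K}(a+\lambda b).$$

Minimizing first over the $r_\ell$ turns the last infimum into the one in the statement. □

### 5.2. THE CASE WHERE $g^*$ IS CONTINUOUS

Let $\Gamma(X)$ be the set of functions equal to their biconjugate. By the Fenchel–Moreau theorem [14, Section 2.3], it consists of the proper lower semicontinuous convex functions and the two constants $\pm\infty$. We give $Y$ the Mackey topology $\tau(Y,X)$, for which its dual is $X$. The following is [8, Theorem 4.4] with one added assumption, the closedness of $\operatorname{dom}k$ when some $h_j$ is identically $-\infty$.

**THEOREM 5.2.** *Let $f_i,g,k\in\Gamma(X)$, with $g^*$ finite and continuous. Let each $h_j$ be finite and continuous, or identically $-\infty$. If some $h_j$ is identically $-\infty$, suppose also that $\operatorname{dom}k$ is closed. Then*

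$$v(\mathcal P)=\inf_{(i,j)\in A}\ \sup_{\lambda\geqslant0}\ \sup_{y\in Y_0}\ -S_{i,j}(1,\lambda,y).$$

*Proof.* Fix $(i,j)\in A$ and let $d$ be the double supremum. By Lemma 3.1(a), $d\leqslant v_{i,j}<+\infty$, and we must show that $v_{i,j}\leqslant d$. Choose $x_0$ in the four domains with $h_j(x_0)+k(x_0)<0$. The function $g$ is proper because $g^*$ is finite. We may take $f_i$ proper, since otherwise $v_{i,j}=-\infty$.

Suppose first that $h_j$ and $k$ are proper, so that all the sets $E(\varphi_\ell^*)$ are nonempty. For a real $\alpha>d$, consider the convex subset of $Y\times\mathbb R$

$$C=(0,\alpha)+E(f_i^*)+E(g^*)+\bigcup_{\lambda>0}\lambda\big(E(h_j^*)+E(k^*)\big).$$

Since $(\lambda\varphi)^*(\lambda z)=\lambda\varphi^*(z)$ for $\lambda>0$, the relation $0\in C$ would give $S_{i,j}(1,\lambda,y)<-\alpha$ for some $\lambda>0$ and $y\in Y_0$. This is impossible, as $\alpha>d$. Moreover $C$ contains a translate of $E(g^*)$, and $g^*$ is finite and continuous, so $(0,T)$ is interior to $C$ for large $T>0$.

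After rescaling, the separation theorem gives $x\in X$ such that $\langle x,z\rangle\leqslant s$ for all $(z,s)\in C$. Taking suprema over the four epigraphs and using $\varphi_\ell^{**}=\varphi_\ell$, we obtain

$$f_i(x)+g(x)+\lambda\big(h_j(x)+k(x)\big)\leqslant\alpha\qquad\text{for all }\lambda>0 .$$

The four values are therefore finite, with $h_j(x)+k(x)\leqslant0$ and $f_i(x)+g(x)\leqslant\alpha$. For $0<\theta<1$ the point $(1-\theta)x+\theta x_0$ satisfies the strict constraint, so

$$v_{i,j}\leqslant(1-\theta)\alpha+\theta\big(f_i(x_0)+g(x_0)\big).$$

Letting $\theta\downarrow0$ and then $\alpha\downarrow d$ gives $v_{i,j}\leqslant d$.

Suppose now that $h_j$ or $k$ is identically $-\infty$. The constraint is then $x\in\operatorname{dom}k$, and this set is closed. Replace $(h_j,k)$ by the proper pair $(-1,\delta_{\operatorname{dom}k})$. This leaves $v_{i,j}$ unchanged, and the new dual objective at $(\lambda,y)$ equals $-S_{i,j}(1,0,y)-\lambda\leqslant d$. The first case now gives $v_{i,j}\leqslant d$. □

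**REMARK.** Without the added assumption, that is, as printed in [8], the statement is false. Take $X=Y=\mathbb R^2$, one-element families, and

$$f(a,b)=a,\qquad g=\delta_{[-1,1]\times\{0\}},\qquad h\equiv-\infty,\qquad k(a,b)=\sup_{t\in\mathbb R}\Big(at-\frac{bt^2}{4}\Big).$$

Then $f,g,k\in\Gamma(X)$, the function $g^*(p,q)=|p|$ is finite and continuous, and $\operatorname{dom}k=\{b>0\}\cup\{(0,0)\}$. The origin is the only feasible point of $\operatorname{dom}g$, so $v(\mathcal P)=0$ and $A\ne\emptyset$.

The dual objective is $-\infty$ for $\lambda>0$. For $\lambda=0$ it is finite only when $y_1=(1,0)$, $y_3=0$, $y_4=(0,-q)$ and $y_2=(-1,q)$ with $q\geqslant0$, and it then equals $-1$. So the dual value is $-1$.

The argument in [8] identifies the indicator function of $\{h_j+k\leqslant0\}$ with its biconjugate, and in this example that set is not closed. Theorems 4.2 and 4.3 of [8] are not affected.

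## 6. Conclusion

Under its original hypotheses, the main formula of [8] amounts to one alternative for a separating form. If the form gives positive weight to the objective, its coefficients solve the dual of the subproblem. If it gives weight zero, they show that $j\notin J(g,k)$. The Lagrangian formula, which was the starting point in [8], is recovered from the case $X=\mathbb R^2$.

## References

1. Boţ, R.I., Grad, S.-M. and Wanka, G. (2008), New regularity conditions for strong and total Fenchel–Lagrange duality in infinite dimensional spaces, *Nonlinear Analysis* 69: 323–336.
2. Boţ, R.I., Hodrea, I.B. and Wanka, G. (2007), Some new Farkas-type results for inequality systems with DC functions, *Journal of Global Optimization* 39: 595–608.
3. Cuong, D.V. and Tran, T. (2023), Duality theory on vector spaces, arXiv:2311.13241.
4. Dubovitskii, A.Ya. and Milyutin, A.A. (1965), Extremum problems in the presence of restrictions, *USSR Computational Mathematics and Mathematical Physics* 5(3): 1–80.
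5. Fan, K., Glicksberg, I. and Hoffman, A.J. (1957), Systems of inequalities involving convex functions, *Proceedings of the American Mathematical Society* 8: 617–622.
6. John, F. (1948), Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant*, Interscience, New York, pp. 187–204.
7. Lemaire, B. and Volle, M. (1998), Duality in DC programming, in *Generalized Convexity, Generalized Monotonicity: Recent Results*, Kluwer, Dordrecht, pp. 331–345.
8. Lemaire, B. and Volle, M. (1998), A general duality scheme for nonconvex minimization problems with a strict inequality constraint, *Journal of Global Optimization* 13: 317–327.
9. Martínez-Legaz, J.-E. and Volle, M. (1999), Duality in d.c. programming: the case of several d.c. constraints, *Journal of Mathematical Analysis and Applications* 237: 657–671.
10. Moussaoui, M. and Volle, M. (1996), Sur la quasicontinuité et les fonctions unies en dualité convexe, *Comptes Rendus de l'Académie des Sciences Paris* 322 (I): 839–844.
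11. Rockafellar, R.T. (1970), *Convex Analysis*, Princeton University Press, Princeton.
12. Rudin, W. (1991), *Functional Analysis*, 2nd edition, McGraw-Hill, New York.
13. Simons, S. (2008), *From Hahn–Banach to Monotonicity*, Lecture Notes in Mathematics 1693, Springer, Berlin.
14. Zălinescu, C. (2002), *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, N.J.
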